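# The exact cost of distributed estimation in discrete lattice models with coexisting phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimates of the canonical parameter of a discrete loglinear model on the $k\times k$ periodic lattice in which each component is computed from part of the variables. When several phases coexist, we prove a Cramér–Rao inequality for such estimates in which the within-phase covariance replaces the Fisher information. It holds as soon as every component ignores some ball of radius $C\log k$. For the low-temperature Ising model, with magnetization $m$ and susceptibility $\chi$, the Kullback–Leibler risk is then asymptotically at least $1+m^2/(3\chi)$ times that of maximum likelihood. The mean square error of the fitted marginal probabilities is larger by a factor of order at least $k^2$. The $r$-hop relaxed marginal estimate attains both bounds as $r$ grows, and the order $\log k$ is sharp.

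## 1 Introduction

Suppose that $N$ individuals are classified according to $n$ discrete variables, and that their distribution follows a loglinear model Markov with respect to a graph. The maximum likelihood estimate (mle) of the canonical parameter $\theta$ requires the log partition function, which is out of reach on large graphs. Distributed methods instead estimate each component of $\theta$ from the variables near one vertex, and then assemble the results.

Massam and Wang (2013) defined one-hop and two-hop relaxed marginal estimates for these models. They proved that the asymptotic variance of each component does not increase from one hop to two hops to the global mle, and in their lattice experiments two hops nearly closed the gap. Meng, Wei, Wiesel and Hero (2014), to whom the two-hop construction is due in the Gaussian case, proved monotonicity there for any number of hops. Mizrahi, Denil and de Freitas (2014) established consistency for general neighbourhoods. Massam and Wang (2015) identified the relaxed marginal estimates with conditional ones and gave rates of convergence. The efficiency of pseudo-likelihood and composite likelihood methods was studied by Janžura (1997) and Liang and Jordan (2008), and their combination by consensus or ADMM by Liu and Ihler (2012).

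The closest negative result that we know is due to Koehler, Heckett and Risteski (2023). They show that score matching is inefficient for a continuous distribution with a bottleneck, once a statistic marking the bottleneck is added to the family. This makes rigorous the observation of Song and Ermon (2019) that score-based methods can misjudge the weights of separated modes. Jayakumar, Lokhov, Misra and Vuffray (2024) turn the same insensitivity to advantage, by applying pseudo-likelihood to metastable samples. The idea that mode weights are the source of difficulty belongs to this literature. Its results concern particular procedures, however, and leave open whether a better local procedure can match the mle.

In this paper we determine the best risk that any local procedure can achieve, under a mixing condition within phases. We judge the assembled estimate by the distribution that it fits, through two asymptotic risks:

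- $R_1$ is $2N/n$ times the expected Kullback–Leibler divergence.
- $R_2$ is $N/n$ times the total mean square error of the fitted vertex and edge probabilities.

We say that an estimate has *blind spots of radius $\ell$* if each component ignores the variables in some ball of radius $\ell$. It may use all the other variables in any way. For the zero-field Ising model on the $k\times k$ torus, whose diameter is $k$, at any temperature below the critical one, our results are as follows.

| Estimate | $R_1$ | $R_2$ |
|---|---|---|
| global mle | $3$ | $\le 3/4$ |
| any estimate with blind spots of radius $C\log k$ | $\ge 3+m^2/\chi-o(1)$ | $\ge \big(\tfrac{3m^4}{4\chi}-o(1)\big)k^2$ |
| $r$-hop, with $r\to\infty$ and $r\le k-C\log k$ | $3+m^2/\chi+o(1)$ | $\big(\tfrac{3m^4}{4\chi}+o(1)\big)k^2$ |
| $r$-hop, with $k-c\log k\le r<k$ | $3+o(1)$ | $\le e^{C(k-r)}$ |

The excess $m^2/\chi$ tends to infinity as the temperature goes to zero. A comparison of individual variances does not detect it, since in the third row every component is asymptotically as accurate as that of the mle. The second row covers consensus, ADMM and every other message-passing scheme that runs for at most $k-C\log k$ rounds.

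The mechanism is as follows. The frequencies of the two phases in the sample carry very precise information on the sum of the external fields. Every vertex can observe these frequencies approximately. No vertex can use them, because any change in them could be due to a field inside its blind spot.

As in Massam and Wang (2013), $N$ tends to infinity with the graph fixed. Only afterwards do we let $k$ grow.

Section 2 describes the model and its phases, and Section 3 the estimates and their risks. The lower bound and the matching upper bounds are in Section 4. Section 5 treats the Potts and Ising models.

## 2 Preliminaries

### 2.1 Discrete loglinear models on the four-neighbour lattice

Let $k$ be even, $V=(\mathbb Z/k\mathbb Z)^2$ and $n=k^2$. Write $d$ for the graph distance and $D(v,\ell)=\{w:d(v,w)<\ell\}$. The antipode $v^*=v+(k/2,k/2)$ satisfies $d(v,w)+d(w,v^*)=k$ for all $w$.

Each $X_v$ takes values in $\{0,\dots,q-1\}$. The support $S(j)$ of a cell $j$ is the set of its nonzero coordinates. Let $J$ be the set of cells whose support is a vertex or an edge, and let $t_j(x)$ be the indicator that $x$ agrees with $j$ on $S(j)$. The model is
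$$p_\theta(x)=\exp\{\langle\theta,t(x)\rangle-\Phi(\theta)\},\qquad \theta\in\mathbb R^J,$$
and $\mu(\theta)=E_\theta t$ is its vector of vertex and edge probabilities.

We attach each edge to its left or lower endpoint. Then $t=(t_v)_{v\in V}$ and $\theta=(\theta_v)_{v\in V}$, with blocks of length $s=(q-1)+2(q-1)^2$. All $sn$ components of $\theta$ are unknown. Risks are evaluated at a point $\theta^*$ whose blocks all equal one vector that does not depend on $k$. Expectations without a subscript refer to $\theta^*$, and $K=\operatorname{Cov}(t)$ is the Fisher information.

For a random vector we put $\|g\|^2=E|g|^2$. For a matrix, $\|\cdot\|$ is the operator norm. The positive constants $c,C$ may change from line to line and do not depend on $k$ or on any radius. Statements involving them are made for all large $k$.

For $A\subset V$ let
$$P_Ag=E[g\mid X_{V\setminus A}],\qquad Q_Ag=g-P_Ag,\qquad J_A=\{j\in J:S(j)\cap A\ne\emptyset\}.$$

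**Lemma 1.** *For all $A\subset V$ and $b\in\mathbb R^J$,*
$$\|Q_A\langle b,t\rangle\|^2\ge c\sum_{j\in J_A}b_j^2 .$$
*In particular $K\succeq cI$.*

**Proof.** The torus is bipartite. Let $A'$ be the part of $A$ in one class, and put $g_v=\sum_{j:\,v\in S(j)}b_jt_j$. Given $X_{V\setminus A'}$, the variables $X_v$, $v\in A'$, are independent. Hence
$$\|Q_A\langle b,t\rangle\|^2\ge\|Q_{A'}\langle b,t\rangle\|^2=\sum_{v\in A'}E\operatorname{Var}(g_v\mid X_{V\setminus\{v\}}).$$
Every configuration of $v$ and its neighbours has probability at least $c$. The function $g_v$ vanishes when $X_v=0$, and the $t_j$ in it are linearly independent. The term for $v$ is therefore at least $c\sum_{j:\,v\in S(j)}b_j^2$. Averaging over the two classes gives the result. $\square$

### 2.2 Phases

The following condition says that distant variables affect $t_v$ only through one label common to the whole lattice.

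**Condition (M).** There is a finite set $\mathcal Z\subset\mathbb R^s$ and, for each large $k$, a translation invariant function $Z$ of $X$ with values in $\mathcal Z$, such that each value has probability at least $c$ and
$$\|P_{D(v,\ell)}t_v-Z\|\le Ce^{-c\ell},\qquad v\in V,\quad 0\le \ell\le k/4 .$$

One should think of $Z$ as the mean of $t_v$ in the phase to which $X$ belongs. In Section 5 we verify (M) for the ferromagnetic Potts and Ising models at every noncritical temperature.

For a matrix $\Sigma$ with $s\times s$ blocks $\Sigma_{vw}$, write $\bar\Sigma=n^{-1}\sum_{v,w}\Sigma_{vw}$. Define
$$u_v=t_v-Z,\qquad W=\operatorname{Cov}(u),\qquad \Omega=\bar W,\qquad B=\operatorname{Cov}(Z),$$
$$\tau_k=\operatorname{tr}(\Omega^{-1}B),\qquad \kappa_k=\operatorname{tr}(\Omega^{-1}B^2).$$
Thus $\Omega$ and $B$ are within-phase and between-phase covariance matrices, and $\tau_k$ is their Lawley–Hotelling trace. Let $\mathbf 1\in\mathbb R^V$ be the vector of ones.

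**Lemma 2.** *Under (M) the following hold, for $0\le\ell\le k$.*

1. *If $D(v,\ell)\subset A$, then $\|P_Au_v\|\le Ce^{-c\ell}$. If $D(w,\ell)\cap A=\emptyset$ for some $w$, then $\|Q_AZ\|\le Ce^{-c\ell}$.*
2. *$|Eu_v|+\|\operatorname{Cov}(u_v,Z)\|\le Ce^{-ck}$.*
3. *$cI\preceq W\preceq CI$ and $\|W_{vw}\|+\|(W^{-1})_{vw}\|\le Ce^{-cd(v,w)}$.*
4. *$cI\preceq\Omega\preceq CI$ and $\sum_w(W^{-1})_{vw}=\Omega^{-1}$. Moreover, in operator norm,*
$$K=W+\mathbf 1\mathbf 1^T\otimes B+O(e^{-ck}),\tag{1}$$
$$K^{-1}=W^{-1}+n^{-1}\mathbf 1\mathbf 1^T\otimes\big((\Omega+nB)^{-1}-\Omega^{-1}\big)+O(e^{-ck}).\tag{2}$$

**Proof.** (1.) After changing the constants we may assume that $\ell$ is an integer with $2\le\ell\le k/4$. The first bound follows from $P_Au_v=P_A(P_{D(v,\ell)}t_v-Z)$. By the Markov property, $P_{D(w,\ell-1)}t_w$ is a function of $X_{D(w,\ell)}$. It lies within $Ce^{-c\ell}$ of $Z$, which gives the second bound.

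(2.) For $Eu_v$, apply part 1 with $A=V$. For the covariance, take $A=D(v,k/2)$, which misses $D(v^*,k/2)$, and write
$$\operatorname{Cov}(u_v,Z)=\operatorname{Cov}(P_Au_v,Z)+\operatorname{Cov}(u_v,Q_AZ).$$

(3.) We have $W_{vw}=\operatorname{Cov}(u_v,t_w)-\operatorname{Cov}(u_v,Z)$, and $t_w$ does not involve $D(v,d(v,w)-1)$. Parts 1 and 2 give the decay of $W_{vw}$, and hence $W\preceq CI$.

For the lower bound, let $b\in\mathbb R^J$. The sets $D(v,k/2+1)$ and $D(v^*,k/2+1)$ cover $V$, so one of them, say $A$, satisfies $\sum_{J_A}b_j^2\ge|b|^2/2$. By Lemma 1 and part 1,
$$(b^TWb)^{1/2}\ge\|Q_A\langle b,u\rangle\|\ge c|b|-C\sqrt n\,e^{-ck}|b| .$$

For the inverse we use the argument of Combes and Thomas (1973). Fix $v$, and let $\Delta$ multiply block $w$ by $e^{\varepsilon d(v,w)}$. By the decay of $W$ and the Schur test, $\|\Delta W\Delta^{-1}-W\|$ tends to $0$ with $\varepsilon$, uniformly in $k$. For a small fixed $\varepsilon$ it follows that $\|\Delta W^{-1}\Delta^{-1}\|\le C$. The $(w,v)$ block gives the stated decay.

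(4.) Formula (1) follows from part 2. By translation invariance, $W(\mathbf 1\otimes y)=\mathbf 1\otimes\Omega y$, which gives the assertions on $\Omega$. The matrix $\mathbf 1\mathbf 1^T\otimes B$ acts as $nB$ on the vectors $\mathbf 1\otimes y$ and vanishes on their orthogonal complement. Inverting on each of these two subspaces gives (2). $\square$

It follows from (1) that, for $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le Cn$,
$$\tfrac1n\operatorname{tr}(K\Sigma)=\tfrac1n\operatorname{tr}(W\Sigma)+\operatorname{tr}(B\bar\Sigma)+O(e^{-ck}),\tag{3}$$
$$\tfrac1n\operatorname{tr}(K^2\Sigma)=\tfrac1n\operatorname{tr}(W^2\Sigma)+2\operatorname{tr}(\Omega B\bar\Sigma)+n\operatorname{tr}(B^2\bar\Sigma)+O(e^{-ck}).\tag{4}$$

## 3 The local estimators

### 3.1 Risks and blind spots

An estimate $\hat\theta$ is a function of independent observations $X^{(1)},\dots,X^{(N)}$ and of an independent random seed, which its components may share. We take its values in a fixed cube $\Theta$ with $\theta^*$ in its interior. Likelihood estimates are truncated to $\Theta$ componentwise, and are given a default value when they do not exist.

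The estimate has *blind spots of radius $\ell$* if for each $j$ there is a fixed vertex $z_j$ such that $\hat\theta_j$ does not use the variables in $D(z_j,\ell)$. It has *range $r$* if each $\hat\theta_v$ uses only the variables within distance $r$ of $v$. Any algorithm with $r$ rounds of communication between neighbours has range $r$. An estimate of range $r$ has blind spots of radius $k-r$, centred at the antipodes.

We use the losses
$$\mathcal L_1(\theta,\hat\theta)=\tfrac2n\,\mathrm{KL}(p_\theta\,\|\,p_{\hat\theta}),\qquad \mathcal L_2(\theta,\hat\theta)=\tfrac1n|\mu(\hat\theta)-\mu(\theta)|^2,$$
and the local asymptotic maximum risks
$$R_i(\hat\theta)=\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \sup_{|\theta-\theta^*|\le\delta}N\,E_\theta\,\mathcal L_i(\theta,\hat\theta),\qquad i=1,2.$$
For fixed $k$, the loss $\mathcal L_i$ is comparable to $|\hat\theta-\theta|^2$ on $\Theta$. Near $\theta^*$ it is asymptotic to the quadratic form with matrix $K^i/n$.

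Suppose that $\hat\theta$ is a smooth, Fisher consistent function of the cell frequencies, with influence function $f$ at $\theta^*$. The delta method gives
$$\operatorname{Cov}(f,t)=I,\qquad R_i(\hat\theta)=\tfrac1n\operatorname{tr}(K^i\operatorname{Cov}f).\tag{5}$$
For the mle, $f=f^*:=K^{-1}(t-Et)$. Its risks are therefore $R_1=s$ and $R_2=\operatorname{tr}K/n\le s/4$.

The next lemma removes the need for smoothness or regularity in the lower bound. It combines Hájek's projection with the integration by parts behind the van Trees inequality (see Gill and Levit, 1995).

**Lemma 3.** *Fix $k$ and $i\in\{1,2\}$. Suppose that each $\hat\theta_j$ uses only the variables in a set $M_j\subset V$, and that $R_i=R_i(\hat\theta)<\infty$. Then there are centred functions $f_j$ of $X_{M_j}$ with*
$$\operatorname{Cov}(f,t)=I,\qquad R_i\ge\tfrac1n\operatorname{tr}(K^i\operatorname{Cov}f).$$

**Proof.** In this proof constants may depend on $k$ and $R_i$. Put $T=K^i/n$ and fix $0<\varepsilon<1/2$. Choose $\eta>0$ such that
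$$\mathcal L_i(\theta,\theta')\ge(1-\varepsilon)(\theta'-\theta)^TT(\theta'-\theta)\quad\text{when }|\theta-\theta^*|\le\eta,\ |\theta'-\theta|\le\eta .$$
Choose a small $\delta\le\min(\eta,\varepsilon)$ and a subsequence of $N$ along which $NE_\theta\mathcal L_i\le R_i+\varepsilon$ for all $|\theta-\theta^*|\le\delta$. For these $\theta$, the vector $\xi=\sqrt N(\hat\theta-\theta)$ satisfies $E_\theta|\xi|^2\le C$. Define
$$f^\theta(x)=N^{-1/2}\sum_{a=1}^N\big(E_\theta[\xi\mid X^{(a)}=x]-E_\theta\xi\big).$$
Since the observations are independent, $f^\theta_j$ depends only on $x_{M_j}$. With $\mathbb Gg=N^{-1/2}\sum_a(g(X^{(a)})-E_\theta g)$, we have for every $g$
$$\operatorname{Cov}_\theta(f^\theta,g)=E_\theta[\xi\,(\mathbb Gg)^T].\tag{6}$$

Taking $g=f^\theta$ in (6) and using Cauchy–Schwarz gives $E_\theta|f^\theta|^2\le C$. Hence $f^\theta$ is uniformly bounded, and $\mathbb Gf^\theta$ has bounded fourth moment. The event $|\xi|>\eta\sqrt N$ has probability $O(1/N)$. By Hölder's inequality it contributes $o(1)$ to
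$$\alpha_\theta:=\operatorname{tr}(T\operatorname{Cov}_\theta f^\theta)=E_\theta[\xi^TT\,\mathbb Gf^\theta].$$
On the complementary event, $\xi^TT\xi\le N\mathcal L_i/(1-\varepsilon)$. Another use of Cauchy–Schwarz gives
$$\alpha_\theta\le\frac{R_i+\varepsilon}{1-\varepsilon}+o(1),$$
uniformly in $\theta$.

Taking $g=t$ in (6) gives $\operatorname{Cov}_\theta(f^\theta,t)=\partial_\theta E_\theta\hat\theta$. Let $\pi$ be a smooth density supported in the ball of radius $\delta$ about $\theta^*$. The bias is $O(N^{-1/2})$, so integration by parts yields
$$\int\operatorname{Cov}_\theta(f^\theta,t)\,\pi(\theta)\,d\theta=I+o(1).$$

Put $\tilde f=\int f^\theta\pi(\theta)\,d\theta$. Replacing $\operatorname{Cov}_\theta$ by $\operatorname{Cov}$ costs $O(\varepsilon)$. Thus $\operatorname{Cov}(\tilde f,t)=I+O(\varepsilon)+o(1)$ and, by convexity, $\operatorname{tr}(T\operatorname{Cov}\tilde f)\le R_i+O(\varepsilon)+o(1)$. The functions $\tilde f$ lie in a bounded subset of a finite-dimensional space. Take a limit point as $N\to\infty$ and then $\varepsilon\to0$, and centre it. $\square$

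### 3.2 The $r$-hop relaxed marginal estimate

Let $1\le r<k$ and $A=D(v,r)$. The $r$-hop neighbourhood of $v$ consists of $A$ and the buffer $\{w:d(v,w)=r\}$. The relaxed marginal model of Massam and Wang (2013) has the parameters $\theta_j$, $j\in J_A$, together with all interactions within the buffer. We fit it by maximum likelihood and keep the block attached to $v$. Concatenating these blocks gives $\hat\theta^{(r)}$, an estimate of range $r$.

Let $\mathcal H_A=\{Q_A\langle b,t\rangle:b\in\mathbb R^{J_A}\}$. Note that $Q_At_j=0$ for $j\notin J_A$.

**Lemma 4.** *The estimate $\hat\theta^{(r)}$ satisfies (5). The components of its influence function $f_v$ lie in $\mathcal H_{D(v,r)}$, and $\|f_v\|\le C$. Moreover $\operatorname{Cov}(f_v,f_w)=0$ when $d(v,w)\ge2r$.*

**Proof.** As in Massam and Wang (2015), the relaxed likelihood factors into a saturated likelihood for the buffer and the conditional likelihood of $X_A$ given the buffer. The parameters of the two factors vary independently. By the Markov property, the conditional score is $Q_At_{J_A}$. Hence $f_v$ is the block $v$ of
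$$\operatorname{Cov}(Q_At_{J_A})^{-1}Q_At_{J_A},$$
and Lemma 1 bounds its norm. If $d(v,w)\ge2r$, then $f_w$ is a function of $X_{V\setminus A}$, while $P_Af_v=0$. $\square$

## 4 Properties of the local estimates

We first show that blind spots replace $K^{-1}$ by $W^{-1}$ in the Cramér–Rao inequality. We then show that the $r$-hop estimate attains the new bound, and that smaller blind spots escape it.

**Theorem 1.** *Assume (M). There is a constant $C_1$ such that the following hold for $C_1\log k\le\ell\le k$.*

1. *Suppose that $\operatorname{Cov}(f,t)=I$, that $\|f\|^2\le n^3$, and that each $f_j$ is a function of the variables outside some ball $D(z_j,\ell)$. Then*
$$\operatorname{Cov}f\succeq(1-Cn^{-2})\,W^{-1}.$$
2. *Every estimate with blind spots of radius $\ell$ satisfies*
$$R_1(\hat\theta)\ge s+\tau_k-1/n,\qquad R_2(\hat\theta)\ge n\kappa_k .$$

**Proof.** Fix $j$, attached to a vertex $v$, and let $A=D(z_j,\ell)$. Choose $w\ne v$ equal or adjacent to $z_j$, so that $D(w,\ell-1)\subset A$. Since $f_j=P_Af_j$,
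$$0=\operatorname{Cov}(f_j,t_w)=\operatorname{Cov}(f_j,P_Au_w)+\operatorname{Cov}(f_j,Z).$$
Lemma 2 therefore gives
$$|\operatorname{Cov}(f_j,Z)|\le Ce^{-c\ell}\|f_j\| .$$
It follows that $\operatorname{Cov}(f,u)=I-F$, where row $j$ of $F$ consists of $n$ copies of $\operatorname{Cov}(f_j,Z)$. Bounding the operator norm by the Frobenius norm, we get $\|F\|\le Cn^2e^{-c\ell}\le n^{-2}$ when $C_1$ is large. The matrix Cauchy–Schwarz inequality and $cI\preceq W\preceq CI$ now yield
$$\operatorname{Cov}f\succeq(I-F)W^{-1}(I-F)^T\succeq(1-Cn^{-2})W^{-1}.$$

For part 2, the numbers $\tau_k$ and $\kappa_k$ are bounded, so we may assume $R_i\le n^{3/2}$. Let $f$ be given by Lemma 3. Since $K\succeq cI$, we have $\|f\|^2\le Cn^{5/2}\le n^3$. By part 1,
$$R_i\ge(1-Cn^{-2})\,\tfrac1n\operatorname{tr}(K^iW^{-1}).$$
Apply (3) and (4) with $\Sigma=W^{-1}$, for which $\bar\Sigma=\Omega^{-1}$. Up to $O(e^{-ck})$, the two normalized traces are
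$$s+\tau_k\qquad\text{and}\qquad \tfrac1n\operatorname{tr}W+2\operatorname{tr}B+n\kappa_k .$$
As $\operatorname{tr}W/n\ge c$, both bounds follow. $\square$

**Theorem 2.** *Assume (M), and take $C_1$ large enough. For $1\le r\le k-C_1\log k$, with $\epsilon=e^{-cr}+1/n$,*
$$R_1(\hat\theta^{(r)})=s+\tau_k+O(\epsilon),\qquad R_2(\hat\theta^{(r)})=n\big(\kappa_k+O(\epsilon)\big).$$
*The asymptotic variance of each component of $\hat\theta^{(r)}$ is $1+O(\epsilon)$ times that of the mle.*

**Proof.** Let $f$ be the influence function of $\hat\theta^{(r)}$. Put $\varphi=W^{-1}(u-Eu)$ and $\rho=\min(r,k-r)$. We first prove
$$\|f_v-\varphi_v\|\le Cre^{-c\rho}.\tag{7}$$
Let $A=D(v,r)$ and
$$g_v=\sum_{w:\,d(v,w)\le r/2}(W^{-1})_{vw}\,Q_At_w .$$
For $w$ in this sum, $A$ contains $D(w,r/2)$ and misses $D(v^*,k-r)$. By Lemma 2, the difference $Q_At_w-u_w=Q_AZ-P_Au_w$ has norm at most $Ce^{-c\rho}$. Using also the decay of $W^{-1}$ and the bound on $Eu_w$, we obtain
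$$\|g_v-\varphi_v\|\le Ce^{-c\rho}.$$

We have $\operatorname{Cov}(f,t)=I$, while the entries of $\operatorname{Cov}(\varphi,t)-I$ are $O(e^{-ck})$. Hence every component $h$ of $f_v-g_v$ satisfies $|\operatorname{Cov}(h,t_j)|\le Ce^{-c\rho}$ for all $j$. By Lemma 4, $h=Q_A\langle b,t\rangle$ with $b\in\mathbb R^{J_A}$, and by Lemma 1, $|b|\le C\|h\|$. Since $|J_A|\le Cr^2$,
$$\|h\|^2=\operatorname{Cov}(h,\langle b,t\rangle)\le Cre^{-c\rho}\|h\| .$$
This proves (7).

For $C_1$ large, and with a smaller $c$ in the definition of $\epsilon$, we have $r^3e^{-c\rho}=O(\epsilon)$. Put $\Sigma=\operatorname{Cov}f$, and recall that $\operatorname{Cov}\varphi=W^{-1}$. By (7) and $W\preceq CI$,
$$\tfrac1n\operatorname{tr}(W\Sigma)=\tfrac1n\|W^{1/2}f\|^2=s+O(\epsilon).$$
By Lemma 4, only the $O(r^2)$ blocks with $d(v,w)<2r$ contribute to a row sum of $\Sigma$. Thus (7) and Lemma 2 give
$$\sum_w\Sigma_{vw}=\sum_{w:\,d(v,w)<2r}(W^{-1})_{vw}+O(r^3e^{-c\rho})=\Omega^{-1}+O(\epsilon).$$
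So $\bar\Sigma=\Omega^{-1}+O(\epsilon)$, and the two risks follow from (3), (4) and (5).

Finally, $\Sigma_{jj}=(W^{-1})_{jj}+O(\epsilon)$ by (7), and $(K^{-1})_{jj}=(W^{-1})_{jj}+O(1/n)$ by (2). Since $(W^{-1})_{jj}\ge c$, the last assertion follows. $\square$

**Theorem 3.** *Assume (M). If $\ell=k-r$ satisfies $1\le\ell\le\log k$, then*
$$R_1(\hat\theta^{(r)})\le s+e^{C\ell}/n,\qquad R_2(\hat\theta^{(r)})\le e^{C\ell}.$$
*In particular there is $c_1>0$ such that $R_1(\hat\theta^{(r)})\to s$ whenever $k-r\le c_1\log k$.*

**Proof.** Fix $v$, and write $A=D(v,r)$, $P=P_A$ and $Q=Q_A$. The complement of $A$ is the small ball $U=D(v^*,\ell+1)$, and $P$ is conditional expectation given $X_U$.

The first step is to show that
$$\|Pf_v^*\|\le C\ell^2/n .\tag{8}$$
Write
$$f_v^*=\sum_w(K^{-1})_{vw}(u_w-Eu_w)+\Big(\sum_w(K^{-1})_{vw}\Big)(Z-EZ).$$
By Lemma 2, $\|(K^{-1})_{vw}\|\le Ce^{-cd(v,w)}+C/n$ and $\|Pu_w\|\le Ce^{-cd(w,U)}$. Also $d(v,w)+d(w,U)\ge k/2$ and $\sum_we^{-cd(w,U)}\le C\ell^2$. The first sum therefore contributes at most $C\ell^2/n$ to (8).

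By (2), the matrix in the second term is $(\Omega+nB)^{-1}+O(e^{-ck})$. The set $\mathcal Z$ is fixed and each of its points has probability at least $c$, so the nonzero eigenvalues of $B$ are at least $c$. Hence $Z-EZ=By$ for a random vector with $|y|\le C$. Since
$$(\Omega+nB)^{-1}B=n^{-1}\big(I-(\Omega+nB)^{-1}\Omega\big)=O(1/n),$$
we obtain (8).

The second step is to show that
$$\operatorname{Var}\langle b,t\rangle\le e^{C\ell}\,\|Q\langle b,t\rangle\|^2,\qquad b\in\mathbb R^{J_A}.\tag{9}$$
Write $\langle b,t\rangle=\langle b,u\rangle+Y$, where $Y=\langle\sum_wb_w,Z\rangle$. By Lemmas 1 and 2,
$$\operatorname{Var}\langle b,u\rangle\le C|b|^2\le C\|Q\langle b,t\rangle\|^2 .$$
Consequently $\|QY\|\le C\|Q\langle b,t\rangle\|$, and it suffices to prove $\operatorname{Var}Y\le e^{C\ell}\|QY\|^2$.

Let $Z'$ be a point of $\mathcal Z$ nearest to $P_UZ$. It is a function of $X_A$, and by Lemma 2 it differs from $Z$ with probability at most $Ce^{-ck}$. Define $Y'$ from $Z'$ as $Y$ is defined from $Z$. Each value of $Z$ has probability at least $c$, so
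$$\|Y-Y'\|^2\le Ce^{-ck}\operatorname{Var}Y .$$
Only $O(\ell)$ edges join $U$ to $A$, and therefore $p(x_U,x_A)\ge e^{-C\ell}p(x_U)p(x_A)$. It follows that $\|Y'-g\|^2\ge e^{-C\ell}\operatorname{Var}Y'$ for every function $g$ of $X_U$, and in particular for $g=PY'$. As $\ell\le\log k$, the error from replacing $Y'$ by $Y$ is negligible, and (9) follows.

Now let $f$ be the influence function of $\hat\theta^{(r)}$, and let $j$ be attached to $v$. The function $h=f_j-Qf_j^*$ equals $Q\langle b,t\rangle$ for some $b\in\mathbb R^{J_A}$. It satisfies $\operatorname{Cov}(h,t)=\operatorname{Cov}(Pf^*_j,t)$. By (8) and (9),
$$\|h\|^2=\operatorname{Cov}(Pf_j^*,\langle b,t\rangle)\le n^{-1}e^{C\ell}\|h\| .$$
Together with (8), this gives $\|f_j-f_j^*\|\le e^{C\ell}/n$.

The vector $f-f^*$ is uncorrelated with $t$. Hence $\operatorname{Cov}f-K^{-1}=\operatorname{Cov}(f-f^*)$, a positive semidefinite matrix with trace at most $e^{C\ell}/n$. The theorem follows from (5) and $\|K\|\le sn$. $\square$

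The last result of this section does not assume (M), so that it can be applied at a critical point.

**Theorem 4.** *Suppose that the interaction $\theta^*$ has a unique Gibbs measure on $\mathbb Z^2$. For each $\varepsilon>0$ there is an $r$ such that, for all large $k$, some estimate of range $r$ has $R_1\le s+\varepsilon$.*

**Proof.** Remove rows and columns from the torus so that the remaining set $A$ is a union of separated rectangles with sides between $L$ and $2L$. Put
$$\psi=\frac1n\sum_{y\in V}Q_{A+y}t,\qquad H=\frac1n\sum_{y\in V}\operatorname{Cov}(Q_{A+y}t)=\operatorname{Cov}(\psi,t).$$
By convexity, $\operatorname{Cov}\psi\preceq H$. By Lemma 1, $H\succeq cI$ with $c$ independent of $L$. By the Markov property, $\psi_v$ involves only variables within distance $CL$ of $v$, and $H_{vw}=0$ beyond that distance. Thus $\|H\|\le C_L$.

Uniqueness and compactness imply that $P_{D(v,\sqrt L)}t_v$ converges to a constant as $L\to\infty$, uniformly in the boundary values. All but a fraction $O(L^{-1/2})$ of the vertices satisfy $D(v,\sqrt L)\subset A+y$. Therefore
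$$K-H=\frac1n\sum_y\operatorname{Cov}(P_{A+y}t)$$
is positive semidefinite with trace at most $\varepsilon_Ln$, where $\varepsilon_L\to0$. It follows that
$$\tfrac1n\operatorname{tr}(KH^{-1})\le s+C\varepsilon_L .$$

The vector $\psi$ is the score of a block pseudo-likelihood, whose expected Hessian is $-H$. Start from $\hat\theta^{(1)}$ and take $a$ gradient steps of size $1/C_L$ on the sample average of this log pseudo-likelihood. The result is smooth and Fisher consistent, and has range $O(aL)$. Its influence function $f^{[a]}$ satisfies
$$f^{[a]}-H^{-1}\psi=(I-H/C_L)^a\,(f^{[0]}-H^{-1}\psi).$$
By Lemma 4, $\operatorname{Cov}f^{[0]}\preceq CI$. Also $\operatorname{Cov}(H^{-1}\psi)\preceq H^{-1}\preceq CI$. Since $\operatorname{tr}K\le sn$, the triangle inequality gives
$$R_1^{1/2}\le(s+C\varepsilon_L)^{1/2}+C(1-c/C_L)^a .$$
Choose $L$ large, and then $a$ large. $\square$

## 5 Examples

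### 5.1 The Potts model

The Potts distribution is proportional to $\exp\{\lambda\sum_{vw}1(x_v=x_w)\}$, where the sum is over edges and $\lambda>0$. It is of the form $p_{\theta^*}$. Put $\lambda_c=\log(1+\sqrt q)$. Let $\nu_i$ be the Gibbs measure on $\mathbb Z^2$ obtained with boundary colour $i$, and let $\zeta_i=\nu_i(t_0)$.

We use the Edwards–Sokal coupling with the random-cluster model of parameter $1-e^{-\lambda}$, in which open clusters receive independent uniform colours. This coupling, the domain Markov property, comparison of boundary conditions and planar duality can be found in Grimmett (2006). Write $\Lambda_L(v)=v+[-L,L]^2$, and measure diameters of paths in the maximum norm. We need two known facts.

**(F1)** For $\lambda<\lambda_c$, under the wired measure on $\Lambda_L$, the centre is joined to the boundary with probability at most $e^{-cL}$ (Beffara and Duminil-Copin, 2012; Duminil-Copin, Raoufi and Tassion, 2019). By duality and comparison, for $\lambda>\lambda_c$ a dual-open path of diameter at least $L$ starts at a given face with probability at most $Ce^{-cL}$. This holds on $\mathbb Z^2$, in every wired domain, and on the torus for $L\le k/4$.

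**(F2)** For $\lambda\ne\lambda_c$, changing the random-cluster boundary condition on $\Lambda_L$ changes the law of the edges in $\Lambda_{L/4}$ by at most $Ce^{-cL}$ in total variation. This is the standard consequence of (F1) and monotone coupling; see Alexander (1998).

**Lemma 5.** *For $\lambda\ne\lambda_c$, Condition (M) holds with $\mathcal Z=\{\zeta_0,\dots,\zeta_{q-1}\}$. For $\lambda<\lambda_c$ this set is a single point, so $B=0$. For $\lambda>\lambda_c$, as $k\to\infty$, the law of $Z$ tends to that of $\zeta_i$ with $i$ uniform, and*
$$\Omega\longrightarrow\frac1q\sum_i\sum_{w\in\mathbb Z^2}\operatorname{Cov}_{\nu_i}(t_0,t_w).$$

**Proof.** Bounded values of $\ell$ and $L$ are absorbed in the constants. Suppose first that $\lambda>\lambda_c$.

*Means inside a circuit.* Let $g$ be a fixed function of finitely many spins near $v$. Consider the Potts measure inside a circuit of colour $i$ that surrounds $\Lambda_L(v)$. Its edges follow a wired measure.

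By (F1), outside an event of probability $Ce^{-cL}$, no dual-open circuit of diameter at least $L/8$ surrounds a vertex on which $g$ depends. The cluster of such a vertex is then joined to the boundary exactly when it reaches the boundary of $\Lambda_{L/4}(v)$. So the conditional mean of $g$ given the edges equals a fixed function of the edges in $\Lambda_{L/4}(v)$.

The same holds under $\nu_i$, with infinite clusters in place of the boundary cluster. By (F2), the mean of $g$ inside the circuit is $\nu_i(g)+O(e^{-cL})$.

*The colour of the circuits.* On the torus, let $L_0=\lfloor k/100\rfloor$. For $L\le L_0$, an *$L$-circuit at $w$* is an open circuit in $\Lambda_{2L}(w)$ surrounding $\Lambda_L(w)$. Let $G(w,L)$ be the event that no dual-open path of diameter at least $L/4$ meets $\Lambda_{3L}(w)$. By (F1), it fails with probability at most $Ce^{-cL}$.

On $G(w,L)$, planar duality shows that an $L$-circuit at $w$ exists. It also shows that every horizontal or vertical strip of $\Lambda_{3L}(w)$ of width at least $L/2$ is crossed lengthwise by an open path. Every open path in this square of diameter at least $L$ meets one of these crossings. All such paths therefore belong to one cluster, which crosses the square in both directions.

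Let $\iota$ be the colour that crosses every square $\Lambda_{3L_0}(w)$ in both directions, and put $\iota=0$ if there is none. At most one colour can cross a given square in both directions. Thus $Z=\zeta_\iota$ is a translation invariant function of $X$.

Fix $v$ and $\ell\le k/4$, and put $L=\lfloor\ell/25\rfloor$. Outside an event of probability $Ce^{-cL}$, all the events $G(v,L')$ with $L\le L'\le L_0$ occur, and so do all the events $G(w,L_0)$. Circuits at $v$ of consecutive sizes are then connected, and so are $L_0$-circuits at neighbouring vertices. Hence every $L$-circuit at $v$ has colour $\iota$.

The events $G(w,L_0)$ alone guarantee that the crossing colour exists. By symmetry, $\iota$ is uniform up to $O(e^{-ck})$. Also, except with probability $Ce^{-ck}$, it can be read from the spins in $\Lambda_{3L_0}(v^*)$. So $\|Z-Z''\|\le Ce^{-ck}$ for some function $Z''$ of the spins outside $D(v,\ell)$.

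*Condition (M).* Let $\mathcal F$ be generated by the outermost $L$-circuit at $v$, together with the edges and spins on and outside it. If there is no such circuit, let $\mathcal F$ reveal everything. Given $\mathcal F$, the spins inside the circuit follow a Potts measure with constant boundary colour. The two preceding steps give
$$\|E[t_v\mid\mathcal F]-Z''\|\le Ce^{-c\ell}.$$
The spins outside $D(v,\ell)$ are $\mathcal F$-measurable. Taking the conditional expectation given these spins proves (M).

*The limit of $\Omega$.* The same conditioning, with a general $g$, shows that the torus measure converges locally to $q^{-1}\sum_i\nu_i$. By (1) and the law of total covariance, $W_{0w}$ tends to $q^{-1}\sum_i\operatorname{Cov}_{\nu_i}(t_0,t_w)$. The decay in Lemma 2 allows us to sum over $w$.

Finally suppose that $\lambda<\lambda_c$, so that all the $\nu_i$ coincide. Reveal the open clusters that meet the complement of $\Lambda_{2L}(v)$, together with their colours. By (F1), they miss $\Lambda_L(v)$ except with probability $Ce^{-cL}$. The remaining spins then follow a free Potts measure on a graph containing $\Lambda_L(v)$. By (F1) and (F2), as in the first step, the mean of $t_v$ under this measure is $\zeta_0+O(e^{-cL})$. Thus (M) holds with $Z=\zeta_0$. $\square$

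### 5.2 The Ising model

Take $q=2$, $\sigma_v=2X_v-1$ and $\beta=\lambda/2$, so that $s=3$ and $\beta_c=\frac12\log(1+\sqrt2)$. For $\beta>\beta_c$, the spontaneous magnetization (Yang, 1952) and the susceptibility are
$$m=\nu_1(\sigma_0)=\big(1-\sinh^{-4}2\beta\big)^{1/8},\qquad \chi=\sum_{w\in\mathbb Z^2}\operatorname{Cov}_{\nu_1}(\sigma_0,\sigma_w).$$

**Theorem 5.** *For $\beta>\beta_c$,*
$$\tau_k\to\frac{m^2}{\chi},\qquad\kappa_k\to\frac{3m^4}{4\chi},$$
*and the table in the Introduction holds.*

*Let $r_k(\varepsilon)$ be the least range of an estimate with $R_1\le3+\varepsilon$. Then:*

1. *for $0<\beta\le\beta_c$ and $\varepsilon>0$, $r_k(\varepsilon)$ is bounded in $k$;*
2. *for $\beta>\beta_c$ and $0<\varepsilon<m^2/\chi$,*
$$k-C\log k\le r_k(\varepsilon)\le k-c\log k .$$

**Proof.** Here $t_v=(X_v,\ X_vX_{v+e_1},\ X_vX_{v+e_2})$. An invertible affine map takes $\sum_vt_v$ to
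$$\Big(\sum_v\sigma_v,\ \sum_v\sigma_v\sigma_{v+e_1},\ \sum_v\sigma_v\sigma_{v+e_2}\Big),$$
and $\tau_k$ is invariant under this change of coordinates. By Lemma 5, in the new coordinates $B$ tends to $\operatorname{diag}(m^2,0,0)$. Reversing all spins exchanges $\nu_0$ and $\nu_1$, so the first row of the limit of $\Omega$ is $(\chi,0,0)$. Hence $\tau_k\to m^2/\chi$. Lemma 2 ensures that $0<\chi<\infty$.

In the original coordinates, $\zeta_1-\zeta_0=m(1,1,1)^T$. Thus $B$ has rank one and its trace tends to $3m^2/4$. Therefore
$$\kappa_k=\tau_k\operatorname{tr}B\to\frac{3m^4}{4\chi}.$$
The table and part 2 now follow from Theorems 1, 2 and 3.

For $\beta\le\beta_c$ the spontaneous magnetization vanishes, so the Gibbs measure is unique (see Friedli and Velenik, 2017, Chapter 3). Part 1 follows from Theorem 4. $\square$

**Remark.** The low-temperature expansion gives $\chi\sim4e^{-8\beta}$ as $\beta\to\infty$. The ratio $1+m^2/(3\chi)$ between the best local risk and the risk of the mle is then asymptotic to $e^{8\beta}/12$.

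## 6 Conclusion

Under Condition (M), the relaxed marginal estimate is optimal for both risks as its radius grows. This holds even among estimates that see all but $O(\log^2k)$ of the variables, with each component missing one ball of radius $C_1\log k$. When phases coexist, the optimal Kullback–Leibler risk exceeds that of the mle by the Lawley–Hotelling trace of the phases. The excess disappears only when the range comes within order $\log k$ of the diameter of the graph.

These results concern homogeneous true parameters and the limit $N\to\infty$ at fixed $k$. We have not treated sample sizes comparable to the number of variables, nor found the constant in the logarithmic window. At the critical point, Theorem 4 uses a different local estimate, and we do not know whether the $r$-hop estimate itself suffices there.

## 7 References

Alexander, K. S. (1998). On weak mixing in lattice models. *Probab. Theory Related Fields*, **110**, 441–471.

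Beffara, V. and Duminil-Copin, H. (2012). The self-dual point of the two-dimensional random-cluster model is critical for $q\ge1$. *Probab. Theory Related Fields*, **153**, 511–542.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, **34**, 251–270.

Duminil-Copin, H., Raoufi, A. and Tassion, V. (2019). Sharp phase transition for random-cluster and Potts models via decision trees. *Ann. of Math.*, **189**, 75–99.

Friedli, S. and Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge University Press.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Grimmett, G. (2006). *The Random-Cluster Model*. Springer.

Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika*, **33**, 133–159.

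Jayakumar, A., Lokhov, A. Y., Misra, S. and Vuffray, M. (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*. arXiv:2210.00726.

Liang, P. and Jordan, M. I. (2008). An asymptotic analysis of generative, discriminative, and pseudolikelihood estimators. *ICML*.

Liu, Q. and Ihler, A. (2012). Distributed parameter estimation via pseudo-likelihood. *ICML*. arXiv:1206.6420.

Massam, H. and Wang, N. (2013). Distributed parameter estimation of discrete hierarchical models via marginal likelihoods. arXiv:1310.5666.

Massam, H. and Wang, N. (2015). A local approach to estimation in discrete loglinear models. arXiv:1504.05434.

Meng, Z., Wei, D., Wiesel, A. and Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. *IEEE Trans. Signal Process.*, **62**, 5425–5438.

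Mizrahi, Y. D., Denil, M. and de Freitas, N. (2014). Distributed parameter estimation in probabilistic graphical models. *NIPS*. arXiv:1406.3070.

Song, Y. and Ermon, S. (2019). Generative modeling by estimating gradients of the data distribution. *NeurIPS*.

Yang, C. N. (1952). The spontaneous magnetization of a two-dimensional Ising model. *Phys. Rev.*, **85**, 808–816.
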